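\documentclass[11pt, letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\title[Undecidability of the value in stopping times]{On Zero-sum Stopping Games of a Random Walk: the Existence of a Value in Stopping Times Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
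We study $\overline A:=\inf_\rho\sup_\tau\E[U(\rho,\tau)]$ and $\underline A:=\sup_\tau\inf_\rho\E[U(\rho,\tau)]$, where both players use ordinary stopping times and the payoff is settled at the later of them. We show that no algorithm decides whether $\overline A=\underline A$, even if $U(s,t)=\varphi(X_s,X_t)$, where $X$ is the simple random walk on $\{0,\dotso,768\}$ run until absorption and $\varphi$ is a rational matrix. The same holds for absorbed one-dimensional Brownian motion, with $\varphi$ interpolated bilinearly. It is also undecidable whether a Dynkin game of the walk with one informed player has upper value zero. On the positive side, for a finite horizon $T$ we give a backward recursion, and show that it yields $\overline A$ for every bounded $U$ if and only if the filtration is conditionally atomless at the dates $1,\dotso,T-1$. It follows that the two values of the Brownian game can be computed to any accuracy, although their equality cannot be decided.
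\end{abstract}

\maketitle

\section{Introduction}
Given a filtration $\mathbb F=(\F_t)$ with set of stopping times $\T$, and a payoff $U(s,t)$ that is $\F_{s\vee t}$-measurable, put
\begin{equation}\label{game}
\overline A:=\inf_{\rho\in\T}\sup_{\tau\in\T}\E[U(\rho,\tau)]\quad\text{and}\quad\underline A:=\sup_{\tau\in\T}\inf_{\rho\in\T}\E[U(\rho,\tau)].
\end{equation}
We ask when $\overline A=\underline A$, and how these two numbers can be found.

For a Dynkin game \cite{Dynkin}, that is for
\begin{equation}\label{dynkin}
U(s,t)=f_s1_{\{s<t\}}+g_t1_{\{s\geq t\}},
\end{equation}
both questions have good answers. The pointwise condition $f\geq g$ gives a value, and backward induction computes it. See \cite{EP,EV} for Markov processes and one-dimensional diffusions, \cite{Guo} for unordered payoffs, and \cite{Le} for a recent algorithm.

Bayraktar and Zhou \cite{BZ} considered \eqref{game} for general $U$, and noted that $U(s,t)=|s-t|$ already gives $\overline A>\underline A$. They then changed the rules, allowing the outer player to react to the opponent through a non-anticipative strategy, and reduced the new game to a Dynkin game. Their paper \cite{BZ2} does the same in continuous time. The two questions about \eqref{game} itself were left aside. Stochastic differential games in open-loop controls have been set aside in the same way, because of similar counterexamples; see \cite[Section 2.1]{PTZ}.

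One would hope for a condition that replaces $f\geq g$, at least in the simplest Markovian case
\begin{equation}\label{markov}
U(s,t)=\varphi(X_s,X_t),
\end{equation}
where $X$ is a simple random walk or a Brownian motion, run until it leaves an interval. Our main result says that there is no such condition that can be checked. For the walk on $\{0,\dotso,768\}$, \emph{no algorithm decides from the rational matrix $\varphi$ whether $\overline A=\underline A$} (Theorem~\ref{t1}). The same is true for Brownian motion and piecewise bilinear $\varphi$ (Theorem~\ref{t3}). The construction also applies to ordered Dynkin games with incomplete information, played in randomized stopping times (Corollary~\ref{c1}). These results concern exact equality, and they use the exit time as the horizon. That time has exponential tails but is unbounded. With a bounded horizon the game for the walk in its own filtration is finite, and is of course decidable.

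Here is the mechanism. In our games the maximizer can secure $0$ by waiting until the end. To hold him to $0$, the minimizer needs a stopping time $\rho$ with
\begin{equation}\label{idea}
\E[\varphi(X_\rho,y)\,|\,\F_t]\leq0\quad\text{on }\{t<\rho,\ X_t=y\}.
\end{equation}
If she could react, she would only have to meet the one inequality that he actually tests. With a stopping time she has to meet all of them at once. So the conditional law of $X_\rho$ is a martingale that must stay in prescribed half-spaces, as in the martingale selection problem \cite{Rokhlin}. We choose the half-spaces so that this martingale has to multiply matrices in the order dictated by the excursions of the walk.

For the second question we have a positive answer. With a finite horizon, we give a backward recursion whose extra state variable is the distribution of the dates at which the maximizer may already have stopped. It computes $\overline A$ for all bounded $U$ exactly when the filtration is conditionally atomless at the intermediate dates (Theorem~\ref{t2}). For Brownian motion this makes $\overline A$ and $\underline A$ computable to any accuracy. The absence of a value is then exactly as hard to detect as the halting of a Turing machine.

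Undecidability is known for richer models. These include partially observed Markov decision processes \cite{MHC}, stochastic games with branching-time objectives \cite{BBFK}, constrained equilibria of games with many players \cite{UW}, deterministic strategies in multi-objective games \cite{CFKSW}, and satisfiability in probabilistic temporal logic \cite{CK}. There the process is steered or chosen, and the computation is written into its transitions. We take from \cite{BBFK,UW} the idea of imposing linear equations on continuation values, and from \cite{Paterson,BC} the encoding of Post's problem by matrices. In our setting the process is fixed, uncontrolled and one-dimensional, and each player acts once. This raises two obstacles: \eqref{idea} supplies only one inequality at each point, and the walk crosses every point in both directions. The one-way gates of Section 4 are designed to overcome them. As for Theorem~\ref{t2}, a measure serves as the state of a player who cannot see the opponent in \cite{CS}, and a conditionally atomless filtration replaces a public lottery in \cite{SST}.

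Section 2 contains the setup and the statements, and Section 3 gives three examples. Theorems~\ref{t1} and~\ref{t2} are proved in Sections 4 and 5. Section 6 treats Brownian motion.

\section{The setup and the main results}
We write $\E_t$ for $\E[\,\cdot\,|\F_t]$, and relations between random variables hold almost surely.

Let $M\geq3$ be an integer. Let $X$ be an $\mathbb F$-adapted process with $X_0=2$, which moves by $\pm1$ with conditional probabilities $1/2$ until the time $\zeta$ at which it is absorbed in $\{0,M\}$. The filtration may be larger than that of $X$. For a matrix $\varphi:\{0,\dotso,M\}^2\to\mathbb Q$ set
$$J(\rho,\tau):=\E[\varphi(X_\rho,X_\tau)],$$
and define $\overline A$ and $\underline A$ by \eqref{game} and \eqref{markov}, where $\T$ consists of the stopping times bounded by $\zeta$.

\begin{definition}
A Post system of size $k$ is a list of pairs $(a_i,b_i)$, $i=1,\dotso,k$, of words in the alphabet $\{1,2\}$. A match is a nonempty sequence $i_1,\dotso,i_m$ such that $a_{i_1}\cdots a_{i_m}=b_{i_1}\cdots b_{i_m}$.
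\end{definition}

The existence of a match is undecidable \cite{Post}. Indeed the halting problem is many-one reducible to it \cite[Chapter 5]{Sipser}. It remains undecidable for $k=5$ \cite{Neary}.

\begin{theorem}\label{t1}
From a Post system of size $k$ and an integer $M\geq128(k+1)$ one can compute a rational matrix $\varphi$ with the following properties, whatever the filtration. There is a stopping time $\rho^*$ of the walk such that:
\begin{enumerate}
\item[(i)] With $\Rho(\tau):=\rho^*1_{\{\tau=0\}}+1_{\{\tau>0\}}$, we have $J(\Rho(\tau),\tau)\leq0=J(\rho,\zeta)$ for all $\rho,\tau\in\T$. In particular $\underline A=0$.
\item[(ii)] If there is no match, then $\overline A=0$ and $(\rho^*,\zeta)$ is a saddle point.
\item[(iii)] If there is a match, then $\overline A>0$.
\end{enumerate}
Hence no algorithm decides whether $\overline A=\underline A$, even for the fixed value $M=768$.
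\end{theorem}

Next consider a Dynkin game in which only the maximizer knows the scenario, as in \cite{Grun,DMP}. The scenario is uniformly distributed on a finite set $I$. In scenario $i$ the payoffs are functions $F^i\leq G^i$ from $\{0,\dotso,M\}$ to $\mathbb Q$. The upper value is
$$v:=\inf_\rho\frac1{|I|}\sum_{i\in I}\sup_\tau\E\left[F^i(X_\tau)1_{\{\tau<\rho\}}+G^i(X_\rho)1_{\{\rho\leq\tau\}}\right].$$
Here $\tau\leq\zeta$ is a stopping time of the walk, while $\rho\leq\zeta$ may also use an independent uniform random variable.

\begin{corollary}\label{c1}
No algorithm decides from $(F^i,G^i)_{i\in I}$ whether $v=0$, even for $M=768$.
\end{corollary}

We now turn to the setting of \cite{BZ}. The horizon $T$ is finite, $(\F_t)_{t=0,\dotso,T}$ is any filtration, and $U(s,t)$ is $\F_{s\vee t}$-measurable and bounded by a constant $\|U\|$. Let $\T_t$ consist of the stopping times with values in $\{t,\dotso,T\}$, and take $\T=\T_0$ in \eqref{game}.

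\begin{definition}
The filtration is conditionally atomless at the date $t\geq1$ if there is no $D\in\F_t$ with $P(D)>0$ all of whose $\F_t$-measurable subsets are, up to null sets, of the form $D\cap E$ with $E\in\F_{t-1}$.
\end{definition}

This holds if some $\F_t$-measurable random variable has a continuous law and is independent of $\F_{t-1}$. Indeed, on such a set $D$ it would coincide with an $\F_{t-1}$-measurable variable, and this has probability zero.

Let $\Delta_t$ be the set of $m=(m_0,\dotso,m_{t-1})\geq0$ with $|m|:=\sum_rm_r\leq1$. Thus $\Delta_0$ is a single point. For $m\in\Delta_t$ let
$$R_t(m):=\sum_{r<t}m_rU(t,r)+(1-|m|)\esssup_{\tau\in\T_t}\E_t[U(t,\tau)],$$
and define $W_T:=R_T$ and
\begin{equation}\label{rec}
W_t(m):=\min\Big\{R_t(m),\ \max_{0\leq a\leq1-|m|}\E_t[W_{t+1}(m,a)]\Big\},\quad t<T.
\end{equation}
We use versions that are Lipschitz in $m$ (see Section 5). Define $W^N$ by the same recursion, with $m$ and $a$ restricted to multiples of $1/N$.

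\begin{theorem}\label{t2}
We have $\E[W_0]\leq\overline A$ and $0\leq W_0-W_0^N\leq T\|U\|/N$. The equality
$$\overline A=\E[W_0]$$
holds for every bounded $U$ if and only if the filtration is conditionally atomless at each of the dates $1,\dotso,T-1$. Exchanging the players gives the same result for $\underline A$.
\end{theorem}

\begin{remark}
In \eqref{rec} the maximizer uses up his right to stop in fractions $m_0,m_1,\dotso$, and the minimizer watches him do so. For $N=1$ the right cannot be divided, and the recursion is that of the Dynkin game of \cite{BZ} with the roles of the players exchanged.
\end{remark}

Finally, let $X$ be an $\mathbb F$-Brownian motion started at $2$ and stopped at the time $\zeta$ when it reaches $\{0,M\}$, where $\mathbb F$ satisfies the usual conditions. Extend $\varphi$ to $[0,M]^2$ by linear interpolation in each variable, and define $J$, $\overline A$ and $\underline A$ as for the walk.

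\begin{theorem}\label{t3}
In the Brownian game the following hold.
\begin{enumerate}
\item[(i)] The matrix of Theorem~\ref{t1} gives $\underline A=0$. There is a saddle point if the Post system has no match, and $\overline A>0$ if it has one. Hence the equality $\overline A=\underline A$ is undecidable, even for $M=768$.
\item[(ii)] There is an algorithm that computes $\overline A$ and $\underline A$ to any prescribed accuracy from $M$ and a rational matrix $\varphi$.
\end{enumerate}
Consequently the set of pairs $(M,\varphi)$ with $\overline A>\underline A$ is many-one equivalent to the halting problem.
\end{theorem}

\section{Examples}
The first two examples illustrate the recursion \eqref{rec}. The third translates Theorem~\ref{t1} into the financial problem of \cite[Section 3.2]{BZ}.

\subsection{The Dynkin game} Let $U$ be given by \eqref{dynkin} with $f\geq g$. Induction in \eqref{rec} gives
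$$W_t(m)=\sum_{r<t}m_rg_r+(1-|m|)V_t,$$
where $V_T=g_T$ and $V_t=\min\{f_t,\max\{g_t,\E_t[V_{t+1}]\}\}$. So $W_t$ is affine in $m$, the maximizer gains nothing by dividing his right, and we recover the classical recursion.

\subsection{Noise that does not enter the payoff} Let $T=2$ and
$$\big(U(s,t)\big)_{s,t=0,1,2}=\begin{pmatrix}1&1&1\\1&0&0\\0&1&1\end{pmatrix}.$$
For the trivial filtration $\overline A=1$. On the other hand $W_1(m)=\min\{m_0,1-m_0\}$ and $W_0=1/2$. So if both players see a uniform random variable at date $1$, then $\overline A=1/2$. Thus $\overline A$ depends on the filtration even when $U$ is deterministic.

\subsection{Two American options} An investor holds an American claim paying $(M+1)X$, and has sold one paying $X$, where $X$ is the walk. She maximizes the worst case over $\tau$ of $\E[\mathcal U((M+1)X_\rho-X_\tau)]$. The map $(x,y)\mapsto(M+1)x-y$ is a bijection from $\{0,\dotso,M\}^2$ onto an interval of integers. With $\varphi$ from Theorem~\ref{t1} and $c>2\max|\varphi|$, we may therefore define
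$$\mathcal U((M+1)x-y):=c\,((M+1)x-y)-\varphi(x,y).$$
This function is strictly increasing, although it need not be concave. Since $X$ is a bounded martingale, the expected utility is $2cM-J(\rho,\tau)$. The strategy $\Rho$ in Theorem~\ref{t1}(i) is non-anticipative, so the value for an investor who reacts to the counterparty is $2cM$. With a stopping time it is $2cM-\overline A$. Hence, for increasing utilities, it is undecidable whether she gains by reacting.

\section{Proof of Theorem~\ref{t1}}
Fix a Post system of size $k$, put $n:=2k$, and let $M\geq64n+128$. Vectors carry the maximum norm, and superscripts denote coordinates. We first encode the system by matrices. We then set up the constraints, show that they can be met if there is no match, and show that they cannot be met otherwise. The matrix $\varphi$ is defined last.

\begin{lemma}\label{l1}
One can compute integer $6\times6$ matrices $Q_1,\dotso,Q_n$, an integer vector $\xi_*$ with $\xi_*^1=1$, and an integer linear form $\ell$ with the following properties, where $Q_w:=Q_{i_m}\cdots Q_{i_1}$ for $w=(i_1,\dotso,i_m)$. If there is no match, then $\ell(Q_w\xi_*)\leq0$ for all $w$. If there is a match, then some nonempty $w$ satisfies $\ell(Q_w\xi)=\xi^1$ for all $\xi\in\R^6$.
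\end{lemma}
\begin{proof}
Read two words $a,b$ as decimal numbers $u,v$, and let $c(a,b):=(1,u,v,u^2,uv,v^2)$. Appending $(a_i,b_i)$ to $(a,b)$ acts affinely on $(u,v)$, and so acts on $c(a,b)$ by an integer matrix $Q_i$. Let $Q_{k+i}\xi:=\xi^1c(a_i,b_i)$, $\xi_*:=c(a_1,b_1)$ and $\ell(\xi):=\xi^1-\xi^4+2\xi^5-\xi^6$. Then $\ell(c(a,b))=1-(u-v)^2$, which equals $1$ if $a=b$ and is at most $0$ otherwise. Each $Q_w\xi_*$ encodes a nonempty concatenation of pairs, which gives the first claim. For a match $i_1,\dotso,i_m$ take $w=(k+i_1,i_2,\dotso,i_m)$.
\end{proof}

\subsection{Sites and gates}
Choose a rational $\eps>0$ such that all the $\eps Q_i$ have operator norm at most $4^{-M}$, and put
$$D_i:=\eps\sum_{j=i}^nQ_j,\quad i=1,\dotso,n+1,$$
so that $D_{n+1}=0$. We work with vectors $z=(r,q,\kappa)\in\R^6\times\R^6\times\R^{n+1}$, and regard $r$, $q$ and $\kappa_0,\dotso,\kappa_n$ as linear functions of $z$. Let $e_i$ be the unit vector of the coordinate $\kappa_i$. Define $\pi(z):=q+r-D_1r$ and
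$$\cE_-:=\{z:\ \pi=0,\ \kappa_1=\dots=\kappa_n=0\},\qquad\cE_+:=\{z:\ q=0,\ \kappa_0=0\}.$$
These spaces have dimensions $7$ and $n+6$. On the line we mark the points
$$y_i:=70+60i\quad(i=0,\dotso,n),\qquad x_-:=y_0-32,\qquad x_+:=y_n+32.$$
The \emph{left sites} are $x_--2j$ for $1\leq j\leq14$. The \emph{right sites} are $x_++2j$ for $1\leq j\leq2(n+6)$. All sites lie in $[10,M-2]$. Choose rational bases of $\cE_-$ and $\cE_+$. Let $h(x)$ run through the basis vectors of $\cE_-$ and their negatives as $x$ runs through the left sites, and likewise for $\cE_+$ and the right sites. Put $h(x):=0$ at all other points.

The point $y_i$ is the center of \emph{gate} $i$. The gate has a direction $d_i$ and a cone $\mathcal C_i$, given by
\begin{alignat*}{2}
d_0&:=-1,\qquad&\mathcal C_0&:=\{z:\ r=0,\ \ell(q)\leq0\},\\
d_i&:=+1,\qquad&\mathcal C_i&:=\{z:\ q=D_ir\},\quad i=1,\dotso,n.
\end{alignat*}
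Write $\mathcal C_i=\{\lambda_{i,j}\leq0,\ j=1,\dotso,13\}$. For $i=0$ the linear forms $\lambda_{i,j}$ are the coordinates of $\pm r$ together with $\ell(q)$. For $i\geq1$ they are the coordinates of $\pm(q-D_ir)$ together with $0$. We attach one linear form to each of $28$ points around $y_i$:
\begin{equation}\label{gate}
L_{y_i-28d_i}:=\kappa_i,\qquad L_{y_i\pm2j}:=\lambda_{i,j}-\kappa_i\quad(1\leq j\leq13),\qquad L_{y_i+28d_i}:=-\kappa_i.
\end{equation}
Let $Y$ be the set of all these points, over all the gates. They are distinct even integers in $[x_-+4,x_+-4]$.

The minimizer will have to keep $L_y(\E_t[h(X_\rho)])\leq0$ whenever $X_t=y\in Y$. One can think of $\kappa_i$ as a key that switches gate $i$ off. The first and last forms in \eqref{gate} take the key away when the walk arrives in the direction $d_i$. They allow a key when it arrives from the other side.

\subsection{The stopping time $\rho^*$}
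We first show that small vectors can be paid out at the sites, without outside randomization.

\begin{lemma}\label{l2}
One can compute a rational $\eta>0$ with the following property. For each $z\in\cE_\pm$ with $|z|\leq\eta$, the walk started at $x_\pm$ has a stopping time $\rho$ with $\E[h(X_\rho)]=z$. Up to and including $\rho$, the walk stays in $[10,M-2]\setminus Y$.
\end{lemma}
\begin{proof}
We treat $\cE_+$, the other case being its mirror image. Let $d$ be the number of right sites. For a computable $\eta$, each such $z$ equals $\sum_{j=1}^dp_jh(x_++2j)$ with $0\leq p_j\leq4^{-2d-1}$. Expand
$$4^jp_j=\sum_{m\geq d+2}c_{j,m}4^{-m},\qquad c_{j,m}\in\{0,1,2,3\}.$$
Call a pair of opposite steps a loop. For $m\geq d+2$ there are $2^m\geq3d$ strings of $m$ loops. So we can assign $c_{j,m}$ of them to each $j$, using no string twice. A \emph{marked path} is a string assigned to some $j$, followed by $2j$ steps to the right. No marked path is an initial segment of another, because the initial string of loops determines $j$. The marked paths that end at $x_++2j$ have total probability $p_j$.

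Stop when a marked path is completed. As soon as the path is not an initial segment of any marked path, stop at the first point that is not a site. This takes at most one more step. The rule stops almost surely, it keeps the walk in $[x_+-2,x_++2d]$, and it ends at $x_++2j$ with probability $p_j$.
\end{proof}

Let $\sigma$ be the time of the first visit of $X$ to $\{1,4\}$.

\begin{lemma}\label{l3}
One can compute a rational $\beta>0$ for which there is a stopping time $\rho^*\geq\sigma$ of the walk such that:
\begin{enumerate}
\item[(a)] On $\{X_\sigma=1\}$ we have $\rho^*=\sigma$. On $\{X_\sigma=4\}$ the walk stays in $[3,M-2]$ during $[\sigma,\rho^*]$, and $\E_\sigma[\pi(h(X_{\rho^*}))]=\beta\xi_*$.
\item[(b)] If there is no match, then $\E_t[L_y(h(X_{\rho^*}))]\leq0$ on $\{t<\rho^*,X_t=y\}$ for all $y\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\{X_\sigma=4\}$ we let the walk carry a vector $z_t$, its \emph{cargo}. The cargo has a heading, and is either \emph{active} or \emph{waste}. At time $\sigma$ it is $(\xi_*,D_1\xi_*,0)$, active and heading right. Before each step the cargo $z$ is written as $z^-+z^+$. After a step $\pm1$ the cargo is $z^\pm$, and it heads in the direction of that step.

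As a rule the whole cargo goes in the direction of its heading. If the walk steps the other way, the cargo becomes $0$ and we call it \emph{lost}. The exceptions concern active cargo only, and they are as follows.
\begin{enumerate}
\item[(R1)] When $(\xi,D_i\xi,0)$ reaches $y_i+30$ heading right, where $1\leq i\leq n$, set
$$z^-=(0,\eps Q_i\xi,0),\qquad z^+=(\xi,D_{i+1}\xi,0).$$
Both are active, except that $z^+$ is waste if $i=n$.
\item[(R2)] When $(0,\xi,0)$ reaches $y_0-30$ heading left, set
$$z^-=(-\xi,\xi-D_1\xi,0),\qquad z^+=(\xi,D_1\xi,0).$$
Here $z^-$ is waste and $z^+$ is active.
\item[(R3)] When $z$ reaches $y_i+29d_i$ with heading $-d_i$, where $0\leq i\leq n$, let $c:=\max_j|\lambda_{i,j}(z)|$. The active cargo $z+ce_i$ keeps the heading, and the waste $-ce_i$ gets the heading $d_i$.
\item[(R4)] When this cargo $z+ce_i$ reaches $y_i-27d_i$, the active cargo $z$ keeps the heading, and the waste $ce_i$ gets the heading $d_i$.
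\end{enumerate}
Waste heading left lies in $\cE_-$, and waste heading right lies in $\cE_+$. Let $\nu$ be the first time at which the cargo is lost, or is waste located at $x_-$ or $x_+$.

Say that a new round begins at each use of (R2), the initial round having number $0$. In a round the active cargo travels right to some $y_i+30$ and then back to $y_0-30$. This takes fewer than $2M$ steps, and waste travels for fewer than $M$ further steps. Each round contains a step at which the cargo is lost with probability $1/2$, so $\nu<\infty$.

Round $m$ starts with a cargo $(\xi,D_1\xi,0)$, where $\xi=\eps^mQ_w\xi_*$ and $w$ has length $m$. Hence every cargo arising in that round has norm at most $C_14^{-Mm}$, for a computable integer $C_1$. It follows that $2^{t-\sigma}|z_t|\leq C_18^M$ for $\sigma\leq t\leq\nu$. With $\beta:=\eta/(C_18^M)$, the process
$$Z_t:=\beta\,2^{t-\sigma}z_t,\quad\sigma\leq t\leq\nu,$$
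is bounded by $\eta$. It is a martingale because $z=z^-+z^+$.

If the cargo is lost at time $\nu$, let $\rho^*$ be the first time from $\nu$ on at which the walk is not at a site. Otherwise continue with the stopping time that Lemma~\ref{l2} gives for $Z_\nu$. In both cases $\E_\nu[h(X_{\rho^*})]=Z_\nu$, and the walk avoids $Y$ during $[\nu,\rho^*)$. Thus $\E_t[h(X_{\rho^*})]=Z_t$ for $\sigma\leq t\leq\nu$. Since $\pi(z_\sigma)=\xi_*$, this proves (a).

For (b) we check that $L_y(z_t)\leq0$ whenever $X_t=y$ is one of the points \eqref{gate} of gate $i$. There are three cases.

\emph{Active cargo with heading $d_i$.} It has $\kappa=0$, so it suffices that it lie in $\mathcal C_i$. For $i\geq1$ it has the form $(\xi,D_i\xi,0)$. For $i=0$ it has the form $(0,\eps^mQ_w\xi_*,0)$, which lies in $\mathcal C_0$ by Lemma~\ref{l1}, as there is no match.

\emph{Active cargo with heading $-d_i$.} At $y_i+28d_i$ and at $y_i\pm2j$ it has $\kappa_i=c\geq\max_j|\lambda_{i,j}|$. At $y_i-28d_i$ it has $\kappa_i=0$.

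\emph{Waste.} The waste from (R1) and (R2) never meets $Y$. The forms of gate $i$ vanish on $e_{i'}$ for $i'\neq i$. The waste $-ce_i$ moves away from gate $i$. The waste $ce_i$ does not meet $y_i-28d_i$, and at the other points of the gate $L_y(ce_i)=-c\leq0$.
\end{proof}

Choose a rational $\gamma>0$ with $\gamma|L_y(h(x))|\leq1$ for all $x$ and all $y\in Y$. Put $Y^*:=Y\cup\{2\}$ and
\begin{equation}\label{f}
f_y(x):=\gamma L_y(h(x))\quad(y\in Y),\qquad f_2(x):=2M(3-x)^+-M-\frac{5M}\beta\,\pi^1(h(x)).
\end{equation}
Let $H:=\max|f_2|$. Then $H\geq f_2(1)=3M$, so $|f_y|\leq H$ for all $y\in Y^*$. Also $f_y(y)=0$ for $y\in Y$.

On $\{t<\rho^*,X_t=2\}$ we have $t<\sigma$, so Lemma~\ref{l3}(a) gives $\E_t[f_2(X_{\rho^*})]=\frac23\cdot3M+\frac13(-M-5M)=0$. Therefore
\begin{equation}\label{feasible}
\E_t[f_y(X_{\rho^*})]\leq0\quad\text{on }\{t<\rho^*,X_t=y\}.
\end{equation}
This holds for $y=2$ in all cases, and for every $y\in Y^*$ if there is no match.

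\subsection{A match forces a violation}
A stopping time $\theta$ of the walk, possibly infinite, is said to be \emph{at $y$} if $X_\theta=y$ on $\{\theta<\infty\}$. For $\rho\in\T$ let
$$\delta(\rho):=\sup\left\{\E[f_y(X_\rho)1_{\{\theta\leq\rho\}}]:\ y\in Y^*,\ \theta\text{ is at }y\right\}\geq0.$$
In this subsection we fix $\rho$, and write $\delta:=\delta(\rho)$ and
$$Z[\theta]:=\E[h(X_\rho)1_{\{\theta\leq\rho\}}].$$
Then
\begin{equation}\label{Ly}
L_y(Z[\theta])\leq\delta/\gamma\quad\text{if $\theta$ is at $y\in Y$.}
\end{equation}
For $\theta\leq\theta'$ we have $Z[\theta]-Z[\theta']=\E[h(X_\rho)1_{\{\theta\leq\rho<\theta'\}}]$. The position of the sites thus gives two conservation rules for a time $\theta$ at $x$.
\begin{enumerate}
\item[(C1)] Let $\theta'$ be the first visit from $\theta$ on to a point $y\in[x_-,x_+]$. Then $Z[\theta]-Z[\theta']$ lies in $\cE_-$ if $x\leq y$, and in $\cE_+$ if $x\geq y$.
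\item[(C2)] Let $x_-\leq a<x<b\leq x_+$. Let $\theta^a$ be the first exit time from $(a,b)$ after $\theta$ if that exit is at $a$, and $\infty$ otherwise. Define $\theta^b$ likewise. Then $Z[\theta]=Z[\theta^a]+Z[\theta^b]$.
\end{enumerate}

Suppose $\theta$ is at a point $x$ with $d_i(y_i-x)\geq28$, and let $\theta'$ be the first visit to $y_i$ after $\theta$. Any stopping time of the walk that equals either $\theta'$ or $\infty$ on each path is called an \emph{arrival at gate $i$}.

\begin{lemma}\label{l4}
If $\theta''$ is an arrival at gate $i$, then $\lambda_{i,j}(Z[\theta''])\leq4\delta/\gamma$ for all $j$.
\end{lemma}
\begin{proof}
The form $\kappa_i$ vanishes on $\cE_-$ if $i\geq1$, and on $\cE_+$ if $i=0$. So by (C1), $\kappa_i(Z[\cdot])$ does not change when we pass to the next visit to a point of the gate lying further in the direction $d_i$.

Passing from $y_i$ to $y_i+28d_i$ and using \eqref{Ly}, we get $\kappa_i(Z[\vartheta])\geq-\delta/\gamma$ for every $\vartheta$ at $y_i$. Now let $\theta$ and $\theta'$ be as in the definition of an arrival, and let $\alpha$ be the first visit to $y_i-28d_i$ from $\theta$ on. Then $\theta'$ is the first visit to $y_i$ after $\alpha$, whence $\kappa_i(Z[\theta'])=\kappa_i(Z[\alpha])\leq\delta/\gamma$. Let $\vartheta$ equal $\theta'$ on $\{\theta''=\infty\}$ and $\infty$ elsewhere. Then
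$$\kappa_i(Z[\theta''])=\kappa_i(Z[\theta'])-\kappa_i(Z[\vartheta])\leq2\delta/\gamma.$$
Finally, (C2) on $(y_i-2j,y_i+2j)$ and \eqref{Ly} give $(\lambda_{i,j}-\kappa_i)(Z[\theta''])\leq2\delta/\gamma$. Adding the last two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{l5}
If there is a match, then $\inf_{\rho\in\T}\delta(\rho)>0$.
\end{lemma}
\begin{proof}
Below, $C$ denotes constants that do not depend on $\rho$, and $u\approx u'$ means $|u-u'|\leq C\delta$. By Lemma~\ref{l4}, the vector $Z[\theta]$ of an arrival $\theta$ satisfies $q\approx D_ir$ at gate $i\geq1$. At gate $0$ it satisfies $r\approx0$ and $\ell(q)\leq C\delta$. In particular $\pi\approx r$ at gate $1$, and $\pi\approx q$ at gate $0$.

We claim the following. \emph{Suppose $\theta_1$ is an arrival at gate $1$ with $r(Z[\theta_1])\approx\xi$. Then for each $i=1,\dotso,n$ we have $\ell(\eps Q_i\xi)\leq C\delta$, and there is an arrival $\theta_1'$ at gate $1$ with $r(Z[\theta_1'])\approx\eps Q_i\xi$.}

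For $i=1,\dotso,n-1$ in turn, apply (C2) to $\theta_i$ and the interval $(y_0,y_{i+1})$. This yields an arrival $\vartheta_i$ at gate $0$ and an arrival $\theta_{i+1}$ at gate $i+1$, with
$$Z[\theta_i]=Z[\vartheta_i]+Z[\theta_{i+1}].$$
As $r(Z[\vartheta_i])\approx0$, we get $r(Z[\theta_i])\approx\xi$, and hence $q(Z[\theta_i])\approx D_i\xi$, for all $i\leq n$. Subtracting,
\begin{equation}\label{mult}
q(Z[\vartheta_i])\approx(D_i-D_{i+1})\xi=\eps Q_i\xi
\end{equation}
for $i<n$. Let $\vartheta_n$ be the first visit to $y_0$ after $\theta_n$. Since $q$ vanishes on $\cE_+$, (C1) gives \eqref{mult} for $i=n$ as well. Each $\vartheta_i$ is an arrival at gate $0$, so $\ell(\eps Q_i\xi)\leq C\delta$. Let $\theta_1'$ be the first visit to $y_1$ after $\vartheta_i$. Since $\pi$ vanishes on $\cE_-$, (C1) gives
$$r(Z[\theta_1'])\approx\pi(Z[\theta_1'])=\pi(Z[\vartheta_i])\approx q(Z[\vartheta_i])\approx\eps Q_i\xi.$$
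This proves the claim.

Now let $\xi:=\pi(Z[0])$, and let $\theta_1$ be the first visit to $y_1$. By (C1), $r(Z[\theta_1])\approx\pi(Z[\theta_1])=\xi$. Apply the claim along the sequence $w$ of Lemma~\ref{l1}, of length $m$ say. We obtain
$$\eps^m\xi^1=\ell(\eps^mQ_w\xi)\leq C\delta.$$
On the other hand, the time $0$ is at $2$, and $\E[(3-X_\rho)^+]\geq1$ by Jensen's inequality. So \eqref{f} gives $\delta\geq\E[f_2(X_\rho)]\geq M-5M\xi^1/\beta$. Together these give $M\leq(1+5MC\eps^{-m}/\beta)\,\delta$.
\end{proof}

\subsection{The payoff}
Define the nonincreasing function
$$s(x):=\begin{cases}H,&x\leq2,\\1,&3\leq x<x_-,\\0,&x_-\leq x\leq x_+,\\-H,&x>x_+,\end{cases}$$
and the matrix
\begin{equation}\label{phi}
\varphi(x,y):=\begin{cases}f_y(x),&y\in Y^*,\\s(x)(y-x),&y\in\{0,M\},\\-HM,&\text{otherwise.}\end{cases}
\end{equation}
Its entries are rational, and they were computed without knowing whether there is a match.

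\begin{lemma}\label{l6}
If $x=1$ or $3\leq x<M$, then $\varphi(x,y)\leq s(x)(y-x)$ for all $y$.
\end{lemma}
\begin{proof}
Only $y\in Y^*$ needs checking. If $x=1$ or $x>x_+$, then $s(x)(y-x)\geq H\geq f_y(x)$. If $3\leq x<x_-$, then $f_y(x)\leq1\leq y-x$ for $y\in Y$, and $f_2(x)=-M\leq2-x$ because $h(x)\in\cE_-$. If $x_-\leq x\leq x_+$, then $h(x)=0$, so $f_y(x)\leq0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
By optional sampling, for every $\rho\in\T$,
\begin{equation}\label{wait}
\E_\rho[\varphi(X_\rho,X_\zeta)]=0.
\end{equation}
In the same way Lemma~\ref{l6} gives, for all $\rho,\tau\in\T$,
\begin{equation}\label{after}
\E_\rho[\varphi(X_\rho,X_\tau)]\leq0\quad\text{on }\{\rho\leq\tau,\ X_\rho\notin\{0,2,M\}\}.
\end{equation}

(i) We have $J(\rho,\zeta)=0$ by \eqref{wait}. The inequality $J(\Rho(\tau),\tau)\leq0$ follows from \eqref{feasible} with $y=2$ on $\{\tau=0\}$, and from \eqref{after} with $\rho=1$ on $\{\tau>0\}$.

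(ii) On $\{\tau<\rho^*\}$ the walk is not yet absorbed, so $\E_\tau[\varphi(X_{\rho^*},X_\tau)]\leq0$ by \eqref{phi} and \eqref{feasible}. On $\{\rho^*\leq\tau\}$ we use \eqref{after} and Lemma~\ref{l3}(a). Hence $J(\rho^*,\tau)\leq0=J(\rho,\zeta)$ for all $\rho$ and $\tau$.

(iii) Take $\rho\in\T$ and $\theta$ at some $y\in Y^*$. Let $\tau:=\theta$ on $\{\theta\leq\rho\}$, and $\tau:=\zeta$ elsewhere. This is a stopping time. Since $\{\theta>\rho\}\in\F_\rho$, \eqref{wait} gives $J(\rho,\tau)=\E[f_y(X_\rho)1_{\{\theta\leq\rho\}}]$. Thus $\overline A\geq\inf_\rho\delta(\rho)$, which is positive by Lemma~\ref{l5}.

The last assertion follows by taking $k=5$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c1}}]
Take $k=5$ and $I:=Y^*\cup\{\star\}$. For $y\in Y^*$ let
$$F^y(x):=-H1_{\{x\neq y\}},\qquad G^y(x):=-f_y(x)+H1_{\{x=2\}}.$$
Let $G^\star:=\sum_{y\in Y^*}f_y$ and $F^\star:=-\max|G^\star|$. Then $F^i\leq G^i$ for all $i$. If $\tau=\zeta$ in every scenario, the expected payoffs add up to $|Y^*|\,H\,P(X_\rho=2)$. So $v\geq0$.

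Suppose there is no match. For $\rho=\rho^*$ this sum is $0$, and by \eqref{feasible} no scenario gains from stopping earlier. Hence $v=0$.

Suppose there is a match. Let $\theta$ be at $y\in Y^*$, and use $\theta\wedge\zeta$ in scenario $y$ and $\zeta$ in the others. Since $|Y^*|\geq2$ and $f_y(y)\leq H1_{\{y=2\}}$, the sum becomes at least
$$\E[f_y(X_\rho)1_{\{\theta<\rho\}}]+HP(X_\rho=2)\geq\E[f_y(X_\rho)1_{\{\theta\leq\rho\}}].$$
Apply Lemma~\ref{l5} in the filtration enlarged by the minimizer's uniform variable. It gives $|I|\,v\geq\inf_\rho\delta(\rho)>0$.
\end{proof}

\section{Proof of Theorem~\ref{t2}}
Identify $m\in\Delta_t$ with the probability vector $(m,1-|m|)$, and use the $\ell^1$ distance between such vectors. For fixed $u\in[0,1]$, the map $m\mapsto(m,u(1-|m|))$ is then an isometry from $\Delta_t$ into $\Delta_{t+1}$. By induction $W_t$ has a version that is $\|U\|$-Lipschitz in $m$.

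For $\rho\in\T_t$ and $m\in\Delta_t$ put
$$S_t(\rho):=\esssup_{\tau\in\T_t}\E_t[U(\rho,\tau)],\qquad J_t(m,\rho):=\sum_{r<t}m_r\E_t[U(\rho,r)]+(1-|m|)S_t(\rho).$$
Let $A_t(m):=\essinf_{\rho\in\T_t}J_t(m,\rho)$, again in a $\|U\|$-Lipschitz version. If $\rho=\rho'$ on a set in $\F_t$, then $J_t(m,\rho)=J_t(m,\rho')$ on that set. So the family defining $A_t(m)$ is directed downwards, and its essential infimum commutes with conditional expectations. In particular $\overline A=\E[A_0]$. Note also that $A_T=R_T$.

Fix $t<T$ and $m\in\Delta_t$. For $\rho\in\T_{t+1}$ and $a\in[0,1-|m|]$ let
$$K(a,\rho):=\E_t[J_{t+1}((m,a),\rho)].$$
This is affine in $a$, and
\begin{equation}\label{infK}
\essinf_{\rho\in\T_{t+1}}K(a,\rho)=\E_t[A_{t+1}(m,a)].
\end{equation}

\begin{lemma}\label{l7}
We have $A_t(m)=\min\big\{R_t(m),\ \essinf_{\rho\in\T_{t+1}}\max_aK(a,\rho)\big\}$.
\end{lemma}
\begin{proof}
For $\rho\in\T_t$, the variable $J_t(m,\rho)$ equals $R_t(m)$ on $\{\rho=t\}$, and equals $J_t(m,\rho\vee(t+1))$ on $\{\rho>t\}$. For $\rho\in\T_{t+1}$, the recursion for the Snell envelope reads $S_t(\rho)=\max\{\E_t[U(\rho,t)],\E_t[S_{t+1}(\rho)]\}$. It gives $J_t(m,\rho)=\max_aK(a,\rho)$.
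\end{proof}

We will use the conditional Lyapunov theorem \cite{DE} in the following form. Suppose the filtration is conditionally atomless at $t+1$. Then for every bounded $\F_{t+1}$-measurable random vector $\Gamma$ and every $p\in[0,1]$, there is $D\in\F_{t+1}$ with $\E_t[1_D\Gamma]=p\,\E_t[\Gamma]$.

\begin{lemma}\label{l8}
We have
$$\essinf_{\rho\in\T_{t+1}}\max_aK(a,\rho)\geq\max_a\E_t[A_{t+1}(m,a)].$$
Equality holds if $t+1=T$, or if the filtration is conditionally atomless at $t+1$.
\end{lemma}
\begin{proof}
The inequality follows from \eqref{infK}. So does the equality for $t+1=T$, as $\T_T$ has one element.

Assume the filtration is conditionally atomless at $t+1$, and take $\rho,\rho'\in\T_{t+1}$ and $p\in[0,1]$. Apply the Lyapunov theorem to the two values of $J_{t+1}((m,a),\rho)-J_{t+1}((m,a),\rho')$ at $a=0$ and $a=1-|m|$. The resulting set $D$ satisfies
$$K(\cdot,\rho1_D+\rho'1_{D^c})=pK(\cdot,\rho)+(1-p)K(\cdot,\rho').$$
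Thus the random affine functions $K(\cdot,\rho)$ form a convex set. The $\F_t$-measurable variables $\alpha$ with values in $[0,1-|m|]$ form a convex and weakly compact subset of $L^2$. The pairing $\E[K(\alpha,\rho)]$ is affine and continuous in $\alpha$, and also in $K(\cdot,\rho)$. Sion's minimax theorem \cite{Sion} gives
$$\inf_\rho\E\big[\max_aK(a,\rho)\big]=\inf_\rho\max_\alpha\E[K(\alpha,\rho)]=\max_\alpha\inf_\rho\E[K(\alpha,\rho)].$$
For each $\alpha$ the last infimum equals $\E[A_{t+1}(m,\alpha)]$. This follows from \eqref{infK} by pasting if $\alpha$ takes finitely many values, and then in general by the Lipschitz property. So the right side is at most $\E[\max_a\E_t[A_{t+1}(m,a)]]$. The inequality in the lemma therefore holds in reverse after taking expectations, and must be an equality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}}]
By Lemmas~\ref{l7} and~\ref{l8} and backward induction, $A_t\geq W_t$ for all $t$. Equality holds if the filtration is conditionally atomless at $1,\dotso,T-1$. If the entries of $m$ are multiples of $1/N$, then rounding $a$ to the nearest multiple of $1/N$ moves $(m,a)$ by at most $1/N$. Hence $0\leq W_t(m)-W_t^N(m)\leq(T-t)\|U\|/N$.

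For the converse, suppose the condition fails at a date $1\leq t\leq T-1$, and let $D\in\F_t$ be a set that witnesses this. Define
$$U(s,r):=1_{\{s<t\}}+1_D\left(1_{\{s=t,\ r<t\}}+1_{\{s>t,\ r\geq t\}}\right).$$
Given $\rho$, choose $E\in\F_{t-1}$ with $D\cap\{\rho=t\}=D\cap E$. Let $\tau:=t-1$ on $E$ and $\tau:=T$ elsewhere. Then $U(\rho,\tau)\geq1_D$, and so $\overline A\geq P(D)$.

On the other hand, $R_t(m)=|m|1_D$ and $R_{t+1}(m,a)=(1-|m|)1_D$. So \eqref{rec} gives $W_t\leq\frac121_D$, and then $\E[W_0]\leq P(D)/2<\overline A$.
\end{proof}

\section{The continuous-time version}
In this section $X$ is the stopped Brownian motion of Theorem~\ref{t3}.

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}(i)}]
Extend $h$ and the $f_y$ to $[0,M]$ by linear interpolation. Then \eqref{f} still holds, and $\varphi(\cdot,y)=f_y$ for $y\in Y^*$. The function $h$ vanishes on $[x_-,x_+]$, and takes values in $\cE_-$ to the left of this interval and in $\cE_+$ to the right. Since $X$ is a bounded continuous martingale, the proofs of Lemmas~\ref{l4} and~\ref{l5} apply word for word.

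If $X_\rho=x+u$, with an integer $x<M$ and $u\in[0,1]$, then
$$\E_\rho[\varphi(X_\rho,X_\zeta)]=u(1-u)\big(s(x)-s(x+1)\big)\geq0,$$
because $s$ is nonincreasing. This inequality replaces \eqref{wait}. It gives $J(\rho,\zeta)\geq0$ for all $\rho$, and also $\overline A\geq\inf_\rho\delta(\rho)$. So $\underline A\geq0$, and $\overline A>0$ if there is a match. Lemma~\ref{l6} extends to real $y$ by interpolation, so \eqref{after} holds whenever $X_\rho$ is an integer.

Let $\sigma_0:=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $X$ has moved by $1$. Apply Lemma~\ref{l3} to the walk $(X_{\sigma_j})_j$, and put $\hat\rho:=\sigma_{\rho^*}$. We claim that if there is no match, then
\begin{equation}\label{between}
\E_\tau[\varphi(X_{\hat\rho},X_\tau)]\leq0\quad\text{on }\{\tau<\hat\rho\}.
\end{equation}
On this event $X_\tau\in[1,M-1]$. If $X_\tau$ is at distance at least $1$ from $Y^*$, the payoff is $-HM$. Otherwise $u:=|X_\tau-y|<1$ for a unique $y\in Y^*$, and
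$$\varphi(\cdot,X_\tau)=(1-u)f_y-uHM.$$
On $\{\sigma_j\leq\tau<\sigma_{j+1}\}$, the variable $\E_\tau[f_y(X_{\hat\rho})]$ is the value at $X_\tau$ of an affine function. This function interpolates the corresponding martingale of the embedded walk, at its present position and at its two possible next positions. One of these three positions is $y$. The value there is at most $0$, by \eqref{feasible} if the walk is not stopped there, and by $f_y(y)=0$ if it is (it is never stopped at $2$). The other two values are at most $H$. Hence $\E_\tau[f_y(X_{\hat\rho})]\leq uH$, which proves \eqref{between}. Together with \eqref{after}, this shows that $(\hat\rho,\zeta)$ is a saddle point with payoff $0$.

On $\{\tau<\sigma_1\}$ the proof of \eqref{between} involves only $y=2$, so it is valid whether or not there is a match. Reply to $\tau$ with $\hat\rho$ on $\{\tau<\sigma_1\}$, and with $\sigma_1$ elsewhere. This gives a payoff of at most $0$. Thus $\underline A=0$ in both cases.
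\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}(ii) and of the last assertion}]
As $X$ is constant after $\zeta$, we may allow all finite stopping times. Fix integers $p,T\geq1$. Now let $\sigma_j$ be the successive times at which the underlying unstopped Brownian motion has moved by $1/p$. Round each stopping time up to the first $\sigma_j$ at or after it, and cap the result at $\sigma_T$. This maps the stopping times onto those of the discrete filtration $(\F_{\sigma_j})_{j=0,\dotso,T}$. If $\Lambda$ is a Lipschitz constant of $\varphi$ in each variable, the rounding changes every $J(\rho,\tau)$ by at most
$$\frac{4\Lambda}p+2\max|\varphi|\;P(\zeta>\sigma_T)\leq\frac{4\Lambda}p+\frac{4Mp^2\max|\varphi|}T.$$
Here we used that the embedded walk is absorbed after $2(M-2)p^2$ steps on average. So $\overline A$ is within this distance of the upper value of the discrete game with payoff $U(i,j)=\varphi(X_{\sigma_i},X_{\sigma_j})$.

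The discrete filtration is conditionally atomless at each date, since $\sigma_j-\sigma_{j-1}$ has a continuous law and is independent of $\F_{\sigma_{j-1}}$. By Theorem~\ref{t2}, the discrete upper value is within $T\max|\varphi|/N$ of $\E[W_0^N]$. By backward induction, each $W_j^N(m)$ is a function of the first $j$ steps of the embedded walk. So $W_0^N$ is a rational number that can be found in finitely many operations. Choosing $p$, then $T$, then $N$ gives $\overline A$ to any accuracy. Exchanging the players gives $\underline A$.

In particular the set of $(M,\varphi)$ with $\overline A>\underline A$ is recursively enumerable. By (i), the halting problem is many-one reducible to it.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ2} E.~Bayraktar and Z.~Zhou, \emph{On a stopping game in continuous time}, Proc. Amer. Math. Soc., 144 (2016). arXiv:1409.6773.

\bibitem{BZ} E.~Bayraktar and Z.~Zhou, \emph{On zero-sum optimal stopping games}, Appl. Math. Optim., 78 (2018). arXiv:1408.3692.

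\bibitem{BC} V.~D. Blondel and V.~Canterini, \emph{Undecidable problems for probabilistic automata of fixed dimension}, Theory Comput. Syst., 36 (2003).

\bibitem{BBFK} T.~Br\'azdil, V.~Bro\v zek, V.~Forejt, and A.~Ku\v cera, \emph{Stochastic games with branching-time winning objectives}, in Proc. LICS, 2006.

\bibitem{CS} P.~Cardaliaguet and A.~Souqui\`ere, \emph{A differential game with a blind player}, SIAM J. Control Optim., 50 (2012). arXiv:1009.4551.

\bibitem{CFKSW} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, and C.~Wiltsche, \emph{On stochastic games with multiple objectives}, in Proc. MFCS, 2013.

\bibitem{CK} M.~Chodil and A.~Ku\v cera, \emph{The finite satisfiability problem for PCTL is undecidable}, in Proc. LICS, 2024.

\bibitem{DMP} T.~De~Angelis, N.~Merkulov, and J.~Palczewski, \emph{On the value of non-Markovian Dynkin games with partial and asymmetric information}, Ann. Appl. Probab., 32 (2022). arXiv:2007.10643.

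\bibitem{Dynkin} E.~B. Dynkin, \emph{Game variant of a problem on optimal stopping}, Soviet Math. Dokl., 10 (1969).

\bibitem{DE} E.~B. Dynkin and I.~V. Evstigneev, \emph{Regular conditional expectations of correspondences}, Theory Probab. Appl., 21 (1976).

\bibitem{EP} E.~Ekstr\"om and G.~Peskir, \emph{Optimal stopping games for Markov processes}, SIAM J. Control Optim., 47 (2008).

\bibitem{EV} E.~Ekstr\"om and S.~Villeneuve, \emph{On the value of optimal stopping games}, Ann. Appl. Probab., 16 (2006).

\bibitem{Grun} C.~Gr\"un, \emph{On Dynkin games with incomplete information}, SIAM J. Control Optim., 51 (2013).

\bibitem{Guo} I.~Guo, \emph{On Dynkin games with unordered payoff processes}, 2020. arXiv:2008.06882.

\bibitem{Le} N.-T. Le, \emph{A forward algorithm for a class of Markov zero-sum stopping games}, 2026. arXiv:2602.01944.

\bibitem{MHC} O.~Madani, S.~Hanks, and A.~Condon, \emph{On the undecidability of probabilistic planning and related stochastic optimization problems}, Artificial Intelligence, 147 (2003).

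\bibitem{Neary} T.~Neary, \emph{Undecidability in binary tag systems and the Post correspondence problem for five pairs of words}, in Proc. STACS, 2015.

\bibitem{Paterson} M.~S. Paterson, \emph{Unsolvability in $3\times3$ matrices}, Stud. Appl. Math., 49 (1970).

\bibitem{PTZ} D.~Possama\"\i, N.~Touzi, and J.~Zhang, \emph{Zero-sum path-dependent stochastic differential games in weak formulation}, Ann. Appl. Probab., 30 (2020). arXiv:1808.03756.

\bibitem{Post} E.~L. Post, \emph{A variant of a recursively unsolvable problem}, Bull. Amer. Math. Soc., 52 (1946).

\bibitem{Rokhlin} D.~B. Rokhlin, \emph{Martingale selection problem and asset pricing in finite discrete time}, Electron. Commun. Probab., 12 (2007).

\bibitem{SST} R.~S. Simon, E.~Solan, and G.~Tomkowicz, \emph{Multiplayer stopping games with a conditionally atomless filtration}, 2026. arXiv:2611.07184.

\bibitem{Sion} M.~Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958).

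\bibitem{Sipser} M.~Sipser, \emph{Introduction to the Theory of Computation}, 3rd ed., Cengage, 2013.

\bibitem{UW} M.~Ummels and D.~Wojtczak, \emph{The complexity of Nash equilibria in stochastic multiplayer games}, Log. Methods Comput. Sci., 7 (2011).

\end{thebibliography}

\end{document}
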